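# A short proof of finite termination for the counter-example guided synthesis of quadratic control Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masti, Fabiani, Gnecco and Bemporad designed a counter-example guided inductive synthesis (CEGIS) scheme for discrete-time linear systems whose matrices vary in a compact set. They proved that it stops after finitely many iterations, either declaring infeasibility or returning a quadratic control Lyapunov function and a linear controller. We give a short, self-contained proof of this theorem. Each candidate defines a seminorm on the system matrices, and a triangle inequality involving the supremum of these seminorms excludes an infinite run. The proof needs no eigenvalue perturbation bound and no bound on the controller variable. When the verifier returns a global minimizer, as in the original scheme, the same seminorms bound the number of iterations in terms of the dimension and the ratio of the learner's two hyperparameters alone.

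## I. Introduction

A quadratic Lyapunov function and a linear feedback for an uncertain linear system can be sought through linear matrix inequalities (LMIs), one for each value of the uncertainty [2]. When there are too many values to list, *counter-example guided inductive synthesis* (CEGIS) selects some of them adaptively by alternating two steps:

1. A *learner* computes a candidate that satisfies the inequalities, with a margin, on the samples collected so far.
2. A *verifier* either accepts the candidate or supplies a new sample at which it fails.

Masti, Fabiani, Gnecco and Bemporad [1] proposed such a scheme for an arbitrary compact uncertainty set. Their main result [1, Theorem 2] is that it terminates. Their proof, the only earlier one we know, derives a Lipschitz bound for the verifier's objective from Weyl's inequalities and uses it to build safe sets around the samples. It then extracts convergent subsequences of both samples and candidates and passes to a limiting safe set.

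The underlying principle, that a margin keeps the iterates apart while compactness forces two of them together, is classical. It appears in the analysis of cutting-plane and cutting-set methods by Kelley [3], Blankenship and Falk [4], and Mutapcic and Boyd [5]. In CEGIS, Ravanbakhsh and Sankaranarayanan apply it to the candidates [6, Theorem 3], and Berger and Sankaranarayanan apply it to the counter-examples [7, §4]. These arguments use a continuity estimate that is uniform over a bounded set of candidates.

We keep that principle and remove the need for the estimate. In the scheme of [1], the learner and the verifier test the same seminorm against two different thresholds. The learner's constraints then make the supremum of all these seminorms finite on the span of the samples, and this suffices. Our contributions are as follows:

- We prove [1, Theorem 2] without perturbation theory, safe sets or limits of candidates.
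- The same proof removes the compactness assumption on the controller variable and allows the verifier to return any counter-example.
- For a globally minimizing verifier, we bound the number of iterations, a question left for future work in [1].

The setting is fixed in §II, and the scheme and its termination proof are in §III. The iteration bound in §IV and the examples in §V are not needed for that proof.

## II. Problem definition and preliminaries

Consider the system
$$
\Sigma:\quad x(k+1)=A(k)x(k)+B(k)u(k),\qquad (A(k),B(k))\in\Omega, \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We write $z=(A,B)$ for a point of $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

**Standing Assumption 1.** The uncertainty set $\Omega$ is compact and nonempty. $\square$

Let $P\succ0$. As in [1], $V(x)=x^\top Px$ is a *control Lyapunov function* for $\Sigma$ with controller $u=Kx$ if $V((A+BK)x)\le V(x)$ for all $x\in\mathbb R^n$ and $(A,B)\in\Omega$. In the coordinates $P^{1/2}x$, this condition reads
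$$
\|P^{1/2}(A+BK)P^{-1/2}\|\le1\quad\text{for all }(A,B)\in\Omega. \tag{2}
$$

We use one elementary fact about block matrices. For any $G\in\mathbb R^{n\times n}$,
$$
H(G):=\begin{bmatrix}I&G^\top\\G&I\end{bmatrix}
\quad\text{satisfies}\quad
\lambda_{\min}(H(G))=1-\|G\|. \tag{3}
$$
Indeed, its quadratic form at a unit vector $(v,w)$ is $1+2w^\top Gv\ge1-\|G\|$. Equality holds when $\sqrt2\,v$ and $-\sqrt2\,w$ are a leading pair of right and left singular vectors of $G$.

## III. Finite termination through seminorms

We first recall the scheme of [1]. Its data are two hyperparameters $\eta\ge\varepsilon>0$ and a set $\mathcal W\subseteq\mathbb R^{m\times n}$. In [1] this set is compact and convex, whereas here it is arbitrary.

### A. The learner task

At iteration $i$, the learner holds samples $\mathcal C_i=\{z_1,\dots,z_i\}\subseteq\Omega$. It seeks a symmetric $X\preccurlyeq\eta I$ and a matrix $W\in\mathcal W$ such that
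$$
L(X,W;z):=\begin{bmatrix}X&(AX+BW)^\top\\AX+BW&X\end{bmatrix}\succcurlyeq\varepsilon I \tag{4}
$$
at every vertex $z$ of $\operatorname{conv}(\mathcal C_i)$. It may select any solution $(X_i,W_i)$. Since (4) forces $X_i\succcurlyeq\varepsilon I$, the candidate
$$
P_i=X_i^{-1},\qquad K_i=W_iX_i^{-1}
$$
is well defined.

### B. The verifier task

The verifier computes
$$
\lambda_i^\star=\min_{z\in\Omega}\lambda_{\min}(\Xi_i(z)),\qquad
\Xi_i(z):=\begin{bmatrix}P_i&(A+BK_i)^\top P_i\\P_i(A+BK_i)&P_i\end{bmatrix}. \tag{5}
$$
A *counter-example* is a point $z\in\Omega$ with $\lambda_{\min}(\Xi_i(z))<0$.

### C. The CEGIS scheme and its termination

> **Algorithm 1** (Masti et al. [1])
>
> **Initialization:** Choose $z_1\in\Omega$ and set $\mathcal C_1=\{z_1\}$.
>
> **Iteration** $i=1,2,\dots$
>
> - *Learner.* If the learner's problem has no solution, declare infeasibility and stop. Otherwise compute $(P_i,K_i)$.
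> - *Verifier.* If $\lambda_i^\star\ge0$, return $(P_i,K_i)$ and stop. Otherwise take a minimizer $z_{i+1}$ of (5) and set $\mathcal C_{i+1}=\mathcal C_i\cup\{z_{i+1}\}$.

Since $\mathcal C_i\subseteq\Omega$, a declaration of infeasibility certifies that no $X\preccurlyeq\eta I$ and $W\in\mathcal W$ satisfy (4) on all of $\Omega$. The next result contains [1, Theorem 2].

**Theorem 1.** *Under Standing Assumption 1, fix $\eta\ge\varepsilon>0$, $z_1\in\Omega$ and any $\mathcal W\subseteq\mathbb R^{m\times n}$. Then Algorithm 1 stops after finitely many iterations. Unless it declares infeasibility, it returns a pair $(\bar P,\bar K)$ for which $x^\top\bar Px$ is a control Lyapunov function for $\Sigma$ with controller $u=\bar Kx$. The same holds if each $z_{i+1}$ is an arbitrary counter-example instead of a minimizer of (5).* $\square$

*Proof.* Put $\theta=\varepsilon/\eta$. For each candidate, define
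$$
G_i(z)=P_i^{1/2}(A+BK_i)P_i^{-1/2},\qquad p_i(z)=\|G_i(z)\|.
$$
Since $G_i$ is linear in $z=(A,B)$, the function $p_i$ is a seminorm.

i) *Both tasks test $p_i$.* With $D_i=\operatorname{diag}(P_i^{1/2},P_i^{1/2})$, block multiplication gives
$$
D_i\,L(X_i,W_i;z)\,D_i=H(G_i(z))=D_i^{-1}\,\Xi_i(z)\,D_i^{-1}. \tag{6}
$$
By (3) and the second equality, a point $z\in\Omega$ is a counter-example exactly when $p_i(z)>1$. In particular, a returned pair satisfies (2).

By the first equality, $H(G_i(z))\succcurlyeq\varepsilon D_i^2\succcurlyeq\theta I$ at the vertices of $\operatorname{conv}(\mathcal C_i)$. Thus $p_i\le1-\theta$ at these vertices, and convexity of $p_i$ gives
$$
p_i(z_j)\le1-\theta\qquad\text{for all }j\le i. \tag{7}
$$

ii) *No run is infinite.* Suppose otherwise, and set $q=\sup_i p_i$. By (7), all but finitely many terms in the supremum defining $q(z_j)$ are at most $1$, so $q(z_j)<\infty$ for every $j$. Hence $q$ is a finite seminorm on the span of the samples. It is continuous there, because $q(\sum_h t_he_h)\le\sum_h|t_h|\,q(e_h)$ for a basis $(e_h)$ chosen among the samples.

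The sequence $(z_j)$ lies in the compact set $\Omega$, so it has pairs of terms that are arbitrarily close. Choose $j\le i$ with $q(z_{i+1}-z_j)<\theta$. Since $z_{i+1}$ is a counter-example at iteration $i$,
$$
1<p_i(z_{i+1})\le p_i(z_j)+q(z_{i+1}-z_j)<(1-\theta)+\theta=1,
$$
a contradiction. $\blacksquare$

**Remark 1.** Reading a Lyapunov LMI as a bound on a scaled matrix norm is standard [2]. The passage from $(p_i)$ to $q$ is the elementary finite-dimensional case of the uniform boundedness principle. It replaces the eigenvalue perturbation bound [1, Lemma 1], the Lipschitz estimate [1, Theorem 1] and the compactness of the set of candidates. No bound on $K_i$ is needed because $q$ only has to be finite on the span of the samples. $\square$

## IV. Computational aspects

Theorem 1 does not use the fact that the verifier finds a worst counter-example. That fact yields an iteration bound which does not depend on $\mathcal W$, and which depends on $\Omega$ only through the dimension of its span.

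**Theorem 2.** *In the setting of Theorem 1, suppose that every $z_{i+1}$ is a global minimizer of (5). Then the number of iterations is at most*
$$
\left(1+\frac{2\eta}{\varepsilon}\right)^{d},\qquad d=\dim\operatorname{span}\Omega\le n(n+m). \qquad\square
$$

*Proof.* If $d=0$, then $\Omega=\{0\}$ contains no counter-example, and there is one iteration. Assume $d\ge1$. The set $U=\operatorname{conv}(\Omega\cup-\Omega)$ is then the unit ball of a norm $\|\cdot\|_\Omega$ on $\operatorname{span}\Omega$.

i) *The samples are $\theta$-separated in this norm.* Fix an iteration with $\lambda_i^\star<0$, and put
$$
Q=P_i-\lambda_i^\star I,\qquad T=Q^{-1/2}P_i^{1/2},\qquad r(z)=\|TG_i(z)T^\top\|.
$$
Since $Q\succ P_i$, we have $TT^\top\preccurlyeq I$. Thus $r$ is a seminorm with $r\le p_i$.

Multiplying $\Xi_i(z)-\lambda_i^\star I$ on both sides by $\operatorname{diag}(Q^{-1/2},Q^{-1/2})$ gives $H(TG_i(z)T^\top)$. By (5), this matrix is positive semidefinite for all $z\in\Omega$ and singular at $z=z_{i+1}$. Hence (3) gives $r\le1$ on $\Omega$ and $r(z_{i+1})=1$. It follows that $r\le1$ on $U$, that is, $r\le\|\cdot\|_\Omega$ on $\operatorname{span}\Omega$. For $j\le i$, (7) now yields
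$$
\|z_{i+1}-z_j\|_\Omega\ge r(z_{i+1})-r(z_j)\ge1-p_i(z_j)\ge\theta.
$$

ii) *The usual volume count.* Suppose iteration $N$ is reached. The sets $z_j+\frac\theta2U$, $j=1,\dots,N$, have disjoint interiors in $\operatorname{span}\Omega$ and lie in $(1+\frac\theta2)U$. Comparing $d$-dimensional volumes gives $N(\theta/2)^d\le(1+\theta/2)^d$, which is the claim. $\blacksquare$

## V. Illustrative examples

Three examples show the limits of the two theorems. In all of them $n=1$, so (4) reads $X-|AX+BW|\ge\varepsilon$ and $p_i(z)=|A+BK_i|$.

### A. Exponentially long runs

Let $b_1,\dots,b_N\in\mathbb R^m$ be unit vectors with $|b_j^\top b_k|\le1/2$ for $j\ne k$. Such vectors exist for $N=\lfloor e^{m/16}\rfloor$. Indeed, for independent random sign vectors scaled by $m^{-1/2}$, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-m/8}$, and $N(N-1)e^{-m/8}<1$.

Take $z_j=(0,b_j^\top)$, $\Omega=\{z_1,\dots,z_N\}$, $\eta=4$, $\varepsilon=1$ and $\mathcal W=\{W:\|W\|\le6\}$. At iteration $i<N$, the learner may choose $X_i=4$ and $W_i=6b_{i+1}$. The only counter-example is then $z_{i+1}$, so the run reaches iteration $N$. Since $d\le m$, exponential dependence on $d$ in Theorem 2 is unavoidable when the learner may select any feasible solution.

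### B. A verifier that does not minimize

Take $m=1$, $\Omega=\{0\}\times[0,1]$, $\eta=2$, $\varepsilon=1$ and $\mathcal W=\mathbb R$. Given $N$, set $z_i=(0,3^{i-N})$, $X_i=2$ and $W_i=3^{N-i}$ for $i\le N$. These candidates are feasible, and $p_i(z_{i+1})=3/2$ for $i<N$.

With arbitrary counter-examples, runs on this instance are therefore finite but can be arbitrarily long. With global minimizers, Theorem 2 allows at most five iterations.

### C. Dependence on the first sample

The discussion preceding [1, Theorem 2] states that the outcome does not depend on $z_1$. This statement is not part of that theorem, and it can fail because the learner requires a margin while the verifier does not. Take $m=1$, $\mathcal W=\{0\}$ and $\Omega=\{(0,0),(1,0)\}$. Starting from $(0,0)$, the first candidate is accepted. Starting from $(1,0)$, the learner's problem is infeasible.

## VI. Conclusion

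For a compact uncertainty set, the scheme of Masti et al. terminates because each candidate defines a seminorm that is at most $1-\varepsilon/\eta$ on the earlier samples and exceeds $1$ on the next one. The controller variable need not be bounded. With a globally minimizing verifier, at most $(1+2\eta/\varepsilon)^d$ iterations occur, where $d$ is the dimension of the span of the uncertainty set. By §V-A, a bound polynomial in $d$ would require a rule for choosing among the learner's feasible solutions.
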